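# The exact separation condition of SVM-cone in degree corrected mixed membership networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVM-cone estimates mixed memberships by fitting a one-class support vector machine to the normalized leading eigenvectors of a network. For $K$ balanced communities and degree ratio $h=\theta_{\max}/\theta_{\min}$, Qing (2021) bounded its largest node-wise error by $K^6h^{16}$ times a basic noise level. We show that the correct factor is $K^2h^{3/2}$ and that neither exponent can be lowered. More generally, one explicit index of the model parameters locates the worst-case breakdown point of the algorithm up to constants, for every $K\ge3$ and every degree of imbalance. Just past this point the separating hyperplane misses a whole community, and widening the margin does not repair the estimate. The eigenvectors still determine all memberships there, so the loss is caused by the support vector machine.

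## 1 Introduction

The mixed membership stochastic blockmodel [2] lets a node belong to several communities. The degree corrected mixed membership (DCMM) model [9] also gives each node its own degree parameter. Under DCMM the rows of the population eigenvector matrix lie in a cone whose corners are the pure nodes. Mao, Sarkar and Chakrabarti [11] observed that a one-class support vector machine (SVM) finds these corners, and built the SVM-cone algorithm on that fact.

Qing [12, Theorem 5.9, Remark 5.10, Corollary 5.11] sharpened their analysis and made its dependence on the parameters explicit. For balanced memberships, the bound in [12] on the largest node-wise $\ell_1$ error is

$$
\mathcal L=O\big(K^{6}h^{16}E_n\big),\qquad E_n=\frac{\sqrt{\theta_{\max}\|\theta\|_1\log n}}{\theta_{\min}^2\,\sigma\, n},\tag{1.1}
$$

where $\sigma$ measures the separation between communities. The optimality criterion proposed in [12] evaluates such a bound at bounded $K$ and equal degrees, so it cannot assess the factor $K^6h^{16}$. Large $K$ and non-standard networks are left open there. This paper determines how far the factor can be reduced.

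**Table 1.** Factor multiplying $E_n$ in the error of SVM-cone.

| | Dependence on $K$ | Dependence on $h$ | Matching lower bound |
|---|---|---|---|
| [11], as recalculated in [12] | $K^{6.5}$ | assumes $\Pi'\Theta^2\Pi$ is well conditioned | no |
| [12] | $K^6$ | $h^{16}$ | no |
| This paper | $K^2$ | $h^{3/2}$ | yes |

The closest other results answer different questions. Jin and Ke [8] and Ke and Wang [10] prove minimax lower bounds, and [9, 10] analyse versions of Mixed-SCORE when a degree-weighted Gram matrix of the memberships is well conditioned. Minimax bounds cannot detect a loss specific to one algorithm. For successive projection, another corner-finding method, robustness is studied in [6, 7] and tightness under adversarial noise in [3]. We know of no earlier lower bound specific to SVM-cone. Ours hold under the random noise of the network itself.

Our contributions are the following.

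(i) We define an index $\Xi$ and prove $\mathcal L=O(\Xi)$ with no balance assumption (Theorem 3.2). For balanced memberships, $\Xi=O(K^2h^{3/2}E_n)$.

(ii) For every $K\ge3$ we construct networks on which $\Xi$ is a large constant and $\mathcal L\ge1$, however the margin is tuned (Theorem 4.1). For fixed $K\ge 3$ and small $\Xi$, we construct networks on which $\mathcal L$ has exact order $\Xi$ (Theorem 4.2).

(iii) On the first family, another rule for selecting corners from the same eigenvectors has error $O((Kh)^{-1/2})$. For $K=2$, SVM-cone itself needs no power of $h$ (Proposition 4.4).

Section 2 describes the model and the algorithm. Section 3 gives the upper bound, Section 4 the lower bounds, and Section 5 concludes. Proofs are in the appendices.

***Notations.*** We write $L=\log n$. A prime denotes transpose, and $M_i$ is the $i$-th row of $M$. The Euclidean or spectral norm is $\|\cdot\|$, and $\|M\|_{2\to\infty}=\max_i\|M_i\|$. Inequalities between vectors are entrywise, and $\succeq$ is the semidefinite order. "With high probability" means with probability $1-O(n^{-3})$. Unless stated otherwise, the positive constants $c,C$ depend only on an upper bound for the entries of $P$.

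## 2 Degree corrected mixed membership model

The adjacency matrix $A$ is symmetric. Its entries on and above the diagonal are independent Bernoulli variables with

$$
\mathbb EA=\Omega=ZPZ',\qquad Z=\Theta\Pi .
$$

Here $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_n)$ is positive, and the rows $\pi_i'$ of $\Pi\in\mathbb R^{n\times K}$ are probability vectors. The matrix $P$ is symmetric, nonnegative and invertible, with unit diagonal and bounded entries. Every community $k$ has a pure node, meaning a node with $\pi_i=e_k$. Put $W=A-\Omega$ and $G=Z'Z$.

**Algorithm 1** (SVM-cone [11], in the form studied in [12]).

1. Compute the $K$ eigenpairs $(\hat U,\hat\Lambda)$ of $A$ with largest eigenvalues in modulus. Scale the rows of $\hat U$ to unit length to get $\hat U_*$.
2. Maximize $b$ subject to $\hat U_*v\ge b\mathbf 1$ and $\|v\|\le1$.
3. Apply $K$-means to the rows in the slab $\{i:(\hat U_*v)_i\le b+\gamma\}$. Select one row from each cluster and stack them in a matrix $B_*$.
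4. Form $\hat Z=\hat UB_*^{-1}\,\mathrm{diag}(B_*\hat\Lambda B_*')^{1/2}$. Replace negative entries by zero and scale the rows to sum to one. Call the result $\hat\Pi$.

The loss $\mathcal L$ is $\max_i\|\hat\pi_i-\pi_i\|_1$, minimized over relabelings of the communities. If the output is undefined, we set $\mathcal L=2$.

The recommendation in [11, 12] is to start at $\gamma=0$ and enlarge $\gamma$ only when $K$ clusters are not found. We call $\gamma=0$ the *default version*. If more than $K$ rows tie on the hyperplane, it keeps the support vectors of a basic dual solution, of which there are at most $K$.

Our results use the quantities

$$
\sigma=\min\{1,\sigma_K(P)\},\quad g=\theta_{\min}^2\lambda_K(\Pi'\Pi),\quad \kappa=\frac{\lambda_1(G)}g,\quad T=\frac{\theta_{\max}\|\theta\|_1}{g},
$$

$$
\varepsilon=\frac1\sigma\sqrt{\frac{hKL}{g}},\qquad \zeta=\frac{\sqrt{\theta_{\max}\|\theta\|_1L}}{\sigma g},\qquad \Xi=T\varepsilon .
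$$

Thus $\varepsilon$ is the noise level of one row and $\zeta$ that of the whole eigenspace. Since $\lambda_K(\Pi'\Pi)\le n/K$ and $\|\theta\|^2/K\le\lambda_1(G)\le\|\theta\|^2$,

$$
Kh\le T,\qquad \kappa\le T,\qquad \zeta^2=\frac{\varepsilon^2T}{Kh},\qquad \varepsilon\le\zeta\le\sqrt\kappa\,\varepsilon.\tag{2.1}
$$

These relations and all proofs in Appendix A remain valid when $g$ is replaced by a smaller positive number.

## 3 Consistency under DCMM

We first express the eigenvector error in the coordinates of the memberships. This avoids the condition numbers incurred by passing back and forth between coordinate systems.

**Lemma 3.1.** (Row-wise expansion) *Suppose $\zeta\le c$, and let $\xi_i=\theta_i^{-1}P^{-1}G^{-1}Z'We_i$. With high probability, $\hat U\hat\Lambda\hat U'=X\hat PX'$, where $X$ has the same column space as $\hat U$ and has rows $\theta_i(\pi_i+\delta_i)'$, and*

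$$
\max_i\|\delta_i-\xi_i\|\le C\zeta^2,\qquad \|\hat P-P\|\le C\zeta,\qquad \|G^{-1/2}X'XG^{-1/2}-I\|\le C\zeta .
$$

*For each deterministic $a\in\mathbb R^K$, with probability $1-O(n^{-8})$,*

$$
|a'\xi_i|\le C\varepsilon\sqrt{\theta_{\min}/\theta_i}\;\|a\|/\sqrt K\quad\text{for all }i.\tag{3.1}
$$

The proof uses the leave-one-out method [1, 4]. Row-wise bounds that adapt to $\theta_i$ appear in [10] for the regularized Laplacian.

**Theorem 3.2.** *If $\Xi\le c$, then with high probability the default version selects one row near each corner, and*

$$
\mathcal L\le C(\kappa+\sqrt K)\,\varepsilon .
$$

*Consequently, $\mathcal L\le C\Xi$ with high probability for every DCMM network.*

**Corollary 3.3.** *If $\lambda_K(\Pi'\Pi)\ge c_0n/K$, then with high probability the default version satisfies $\mathcal L\le CK^2h^{3/2}E_n$, where $C$ also depends on $c_0$.*

Indeed, $\Xi=\sqrt{TKh}\,\zeta$, and here $T\le h^2K/c_0$ and $\zeta\le KE_n/c_0$.

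**Remark 3.4.** (Comparison to [12]) In [12] the power of $K$ is 2 for SPACL, which has no degree correction, and 6 for SVM-cone. Corollary 3.3 removes this gap. The bounds in [12] use $\sigma_K(P)$ in place of $\sigma$. The two are equal for positive definite $P$, and of the same order for fixed $K$.

## 4 Lower bounds and the separation condition

Fix $n$, $K\ge3$, a positive integer $m\le n/K$, $\omega\in(0,1/2]$ and $0<\theta_{\min}<\theta_{\max}\le1/\sqrt2$. A *test network* with these parameters is a DCMM network with the following properties:

- $P=\omega I+(1-\omega)\mathbf{11}'$, the matrix used in the criterion of [12], so that $\sigma=\omega$.
- Each node is a *hub*, with $\theta_i=\theta_{\max}$, or *ordinary*, with $\theta_i=\theta_{\min}$. At least half are hubs.
- $m/20\le\lambda_K(\Pi'\Pi)\le Cm$.

On a test network, $\Xi$ is within absolute constant factors of

$$
\Xi_0=\frac{h^2n}{m}\cdot\frac1\omega\sqrt{\frac{hKL}{\theta_{\min}^2m}}.
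$$

**Theorem 4.1.** *There are absolute constants $c_*,C_*$ such that, whenever $m\le c_*n/K$ and $C_*\le\Xi_0\le c_*h$, some test network with $\lambda_1(\Pi'\Pi)\le Cn/K$ has*

$$
\mathbb P(\mathcal L\ge1)\ge1-O(n^{-1/2}).
$$

*This holds for the default version. It also holds for every data-dependent choice of $\gamma$, if $K$-means is solved exactly and a uniformly random row is selected from each cluster.*

The mechanism is as follows. The dual solution of the SVM spreads a total weight of order $T$ over the corners, but one corner may need only constant weight. Noise lets nodes that lean toward this corner by about $\varepsilon$ become the support vectors at the other corners. Together they supply weight of order $T\varepsilon=\Xi$ in its direction. Once $\Xi$ is large, the hyperplane no longer touches that corner.

Below the breakdown point, the linear dependence on $\Xi$ is also exact.

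**Theorem 4.2.** *For each $K\ge3$ there is $c_K>0$ such that, whenever $m\le n/(4K)$, $h\ge1/c_K$ and $\Xi_0\le c_K$, the default version has $\mathcal L\ge c_K\Xi_0$ with high probability on some test network.*

**Corollary 4.3.** *Consider networks that satisfy the hypotheses of [12, Theorem 5.9] and have $\lambda_1(\Pi'\Pi)\asymp\lambda_K(\Pi'\Pi)\asymp n/K$. Suppose that one of the versions in Theorem 4.1 satisfies $\mathcal L\le CK^ph^qE_n$ on all of them, with probability tending to one. Then $p\ge2$ and $q\ge3/2$.*

In the language of [12], put $\rho=\theta_{\max}^2$. The worst-case separation condition of SVM-cone for balanced memberships and $K\ge 3$ is then

$$
\omega\sqrt\rho\ \gg\ K^2h^{7/2}\sqrt{\frac{\log n}{n}},
$$

whereas (1.1) asks for $K^6h^{18}\sqrt{\log n/n}$.

**Proposition 4.4.** *The following hold with high probability.*

*(a) If $K=2$, the default version has $\mathcal L\le C\zeta$.*

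*(b) Suppose the entries of $P$ lie in $[1/2,1]$. Replace steps 2 and 3 by a search over all sets of $K$ rows that minimizes $\max_i\|\min(0,\hat Z_i)\|_1/\|\hat Z_i\|_1$. Then $\mathcal L\le C\{\sqrt K(\varepsilon+\zeta^2)+\zeta\}$. On the networks of Theorem 4.1 this is $O((Kh)^{-1/2})$.*

## 5 Conclusion

The factor $K^6h^{16}$ of [12] can be replaced by $K^2h^{3/2}$, and by no smaller powers. A method can therefore be optimal on standard networks and still lose polynomial factors in $K$ and $h$ at its corner-finding step.

Our lower bounds concern SVM-cone and are not minimax bounds. We do not claim that the term $\sqrt K\varepsilon$ in Theorem 3.2 is sharp, and the search in Proposition 4.4(b) takes polynomial time only for fixed $K$.

## Appendix A Proof of consistency under DCMM

We use two standard results.

*Bernstein* [13, Theorem 1.6]. Let $X_j$ be independent centered matrices of dimensions at most $n$, with $\|X_j\|\le B$. Let $v$ bound both $\|\sum\mathbb EX_jX_j'\|$ and $\|\sum\mathbb EX_j'X_j\|$. Then $\|\sum X_j\|\le C(\sqrt{vL}+BL)$ with probability $1-O(n^{-10})$.

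*Davis–Kahan* [5]. Suppose each of the symmetric matrices $A_1,A_2$ has $K$ eigenvalues of modulus at least $3\nu/4$, and all others of modulus at most $\nu/4$. Their leading eigenvector matrices satisfy $\|U_1U_1'-U_2U_2'\|\le C\|(A_1-A_2)U_2\|/\nu$, in both the spectral and the Frobenius norm.

### A.1 Proof of Lemma 3.1

Put $\nu=\sigma g$, $U=ZG^{-1/2}$ and $S=G^{1/2}PG^{1/2}$. Since $G\succeq gI$,

$$
\Omega=USU',\qquad\|S^{-1}\|\le1/\nu,\qquad\|U_i\|\le\theta_i/\sqrt g .
$$

From $\varepsilon\le c$ we get $g\ge L$, so $\theta_{\max}\|\theta\|_1\ge L$. Bernstein's inequality gives $\|W\|\le C\nu\zeta$.

Let $Y=\hat U(U'\hat U)^{-1}$. In terms of $\mathcal P=\hat U\hat U'$, we have $Y=\mathcal PU(U'\mathcal PU)^{-1}$, which is Lipschitz in $\mathcal P$ near $UU'$ in both norms. Hence $\|Y-U\|\le C\zeta$. The column space of $Y$ is invariant under $A$ and $U'Y=I$, so $AY=Y(U'AY)$. Rearranging gives

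$$
Y=(U+WYS^{-1})(I+U'WYS^{-1})^{-1}.\tag{A.1}
$$

Define

$$
X=(U+WYS^{-1})G^{1/2}=Z+WYG^{-1/2}P^{-1}.
$$

By (A.1), $X$ has the required column space. The bound on $X'X$ follows from $\|WYS^{-1}\|\le C\zeta$.

Let $V=YG^{-1/2}$ and $F=V'WV$, so that $\|F\|\le C\sigma\zeta$. We have $X\hat PX'V=AV=XP$ and $X'V=I+P^{-1}F$. Therefore $\hat P=P-F(I+P^{-1}F)^{-1}$, which gives the bound on $\hat P$.

To control the rows, let $W^{(i)}$ be $W$ with row and column $i$ set to zero. Define $Y^{(i)}$ from $\Omega+W^{(i)}$ as $Y$ was defined from $A$. It is independent of $W_i$. Since $\|W^{(i)}\|\le\|W\|$, we have $\|Y^{(i)}-U\|\le C\zeta$, and the analogue of (A.1) gives $\|Y^{(i)}_i\|\le2\theta_i/\sqrt g$.

Put $r_i=\|W_iY^{(i)}\|$, $r=\max_ir_i$ and $\mu=\theta_{\max}/\sqrt g$. We have $\|(W-W^{(i)})Y^{(i)}\|_F\le r_i+\|W\|\|Y_i^{(i)}\|$, so Davis–Kahan yields

$$
\|Y-Y^{(i)}\|_F\le C\big(r_i/\nu+\zeta\theta_i/\sqrt g\big).\tag{A.2}
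$$

It follows that $\|W_jY\|\le C(r+\nu\mu)$ for every $j$. By (A.1) and then (A.2), both $\|Y\|_{2\to\infty}$ and $\|Y^{(i)}\|_{2\to\infty}$ are at most $C(\mu+r/\nu)$.

Apply Bernstein's inequality conditionally on $W^{(i)}$. For $Q=Y^{(i)}$ and for $Q=Y^{(i)}-U$,

$$
\|W_iQ\|\le C\sqrt{\theta_i\theta_{\max}L}\,\|Q\|_F+CL(\mu+r/\nu).\tag{A.3}
$$

Since $L/\nu\le\varepsilon^2$ and $g\ge L$, the first choice gives $r\le C\theta_{\max}\sqrt{KL}$. Hence $r/\nu\le C\mu$.

Write $s_i=\theta_i\sigma\sqrt g$. Then $\sqrt{\theta_i\theta_{\max}KL}\le\varepsilon s_i$ and $L\mu\le\varepsilon^2s_i$. Now (A.2) and (A.3) give

$$
r_i\le C\varepsilon s_i,\qquad \|W_i(Y^{(i)}-U)\|\le C\zeta^2s_i,\qquad \|W_i(Y-Y^{(i)})\|\le C\zeta^2s_i .
$$

As $\theta_i(\delta_i-\xi_i)'=W_i(Y-U)G^{-1/2}P^{-1}$, the expansion follows.

Finally, with $\beta=G^{-1}P^{-1}a$,

$$
a'\xi_i=\theta_i^{-1}\sum_jW_{ij}Z_j\beta.\tag{A.4}
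$$

The variance of this sum is at most $C(\theta_{\max}/\theta_i)\|a\|^2/(\sigma^2g)$. Its terms are bounded by $(\theta_{\max}/\theta_i)\|a\|/(\sigma g)$. Bernstein's inequality gives (3.1). ∎

### A.2 The algorithm in membership coordinates

Write $x_i=\pi_i+\delta_i$ and $\hat U=XB$. Then $BB'=(X'X)^{-1}$ and $B\hat\Lambda B'=\hat P$.

**Lemma A.1.** *Suppose $\max_i\|\delta_i\|_1\le\eta$ and $\eta+\zeta\le c$. If the selected nodes $i_1,\dots,i_K$ satisfy $\pi_{i_k}(k)\ge1-\eta$, then $\mathcal L\le C(\eta+\zeta)$. Conversely, without these assumptions, if for some $k$ every selected node has $\pi_i(k)\le1-s$, then $\mathcal L\ge2s$.*

*Proof.* Let $I+E$ have rows $x_{i_k}'$. The row scalings in step 4 cancel, leaving

$$
\hat Z=X(I+E)^{-1}\mathrm{diag}\big(x_{i_k}'\hat Px_{i_k}\big)^{1/2}.\tag{A.5}
$$

The rows of $E$ have $\ell_1$ norm at most $3\eta$, and $x_{i_k}'\hat Px_{i_k}=1+O(\eta+\zeta)$. Thus $\|\hat Z_i/\theta_i-\pi_i'\|_1\le C(\eta+\zeta)$. Clipping does not increase this distance, and normalizing at most doubles it.

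For the converse, the selected nodes are estimated as pure, one for each community. ∎

Define

$$
\Gamma=G/g,\quad M=\Gamma^{-1},\quad f(x)=\sqrt{x'Mx},\quad f_k=f(e_k),\quad w^*=(f_1,\dots,f_K)'.
$$

Define $\hat M,\hat f,\hat f_k,\hat w$ in the same way from $\hat\Gamma=X'X/g$.

The matrix $\Gamma$ is entrywise nonnegative, and it satisfies $I\preceq\Gamma\preceq\kappa I$ and $u'\Gamma u\le T\|u\|_\infty^2$. We will repeatedly use

$$
\frac{|u'x|}{\sqrt{u'\Gamma u}}\le f(x)\le\|x\|,\qquad f(x)\le s^{-1/2}\ \text{ if }\Gamma\succeq s\,xx'.\tag{A.6}
$$

Lemma 3.1 gives $\hat f=(1+O(\zeta))f$ and $\|\hat M-M\|\le C\zeta$. Since $\zeta\sqrt T=\Xi/\sqrt{Kh}$, it also gives

$$
|((\hat\Gamma-\Gamma)u)_k|\le C\,\Xi\sqrt{\Gamma_{kk}/h}\;\|u\|_\infty.\tag{A.7}
$$

For the rest of this subsection assume $\Xi\le ch$ and $\Xi\le c\sqrt{Th}$. By (2.1), both $\sqrt K\zeta^2/\varepsilon$ and $\sqrt K\zeta$ are then at most $c$. Applying (3.1) to $e_1,\dots,e_K$ and $w^*$ gives

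$$
\|\delta_i\|+|{w^*}'\delta_i|\le C\big(\varepsilon\sqrt{\theta_{\min}/\theta_i}+\sqrt K\zeta^2\big)\le C_1\varepsilon.\tag{A.8}
$$

Since $\|\hat w-w^*\|\le C\sqrt K\zeta$, also $|\hat w'\delta_i|\le C\varepsilon$.

The substitution $w=\sqrt g\,Bv/b$ turns step 2 into

$$
\text{minimize } w'\hat\Gamma w\quad\text{subject to}\quad w'x_i\ge\hat f(x_i)\ \text{ for all }i.
$$

The triangle inequality gives $\hat w'\pi_i\ge\hat f(\pi_i)$, and $\mathbf 1'x_i\ge1/2$. So $\hat w+C\varepsilon\mathbf 1$ is feasible. This shows $b>0$ and justifies the substitution.

From now on $w$ is the minimizer. Slabs are the sublevel sets of the *height* $w'x_i/\hat f(x_i)$. Call a node *active* if its height is one. The optimality conditions read

$$
\hat\Gamma w=\sum_{i\text{ active}}\alpha_ix_i,\qquad\alpha_i\ge0.\tag{A.9}
$$

Put $D=\|w-\hat w\|$ and $\tau=C\varepsilon(1+D)$. Replacing $x_i$ by $\pi_i$ changes $w'x_i-\hat f(x_i)$ by at most $\tau$. Applying this to pure nodes and to active nodes, respectively, gives

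$$
w\ge\hat w-\tau\mathbf 1,\qquad \pi_i'(w-\hat w+\tau\mathbf 1)+\big(\hat w'\pi_i-\hat f(\pi_i)\big)\le2\tau\quad(i\text{ active}).\tag{A.10}
$$

Both summands in the second inequality are nonnegative. Comparing $w$ with the feasible point above gives

$$
2(w-\hat w)'\hat\Gamma\hat w+D^2/2\le C\Xi.\tag{A.11}
$$

### A.3 Proof of Theorem 3.2

*The hyperplane.* By (A.6), $\Gamma_{kk}f_k\ge\sqrt{\Gamma_{kk}}\ge1$. Nonnegativity of $\Gamma$, (A.7) and $\Xi\le c$ therefore imply

$$
(\hat\Gamma u)_k\ge\Gamma_{kk}f_k/4\quad\text{whenever }u\ge w^*/2\text{ and }\|u\|_\infty\le3.\tag{A.12}
$$

In particular $\hat\Gamma\hat w\ge0$, so (A.10) gives $(w-\hat w)'\hat\Gamma\hat w\ge-CT\tau$. Then (A.11) gives $D^2\le C\Xi(1+D)$. Hence $D\le C\sqrt\Xi$ and $\tau\le C\varepsilon$. Since $f_k\ge T^{-1/2}$ and $\varepsilon\le c/T$, (A.12) also applies to $u=w$.

*Active nodes are nearly pure.* As in [6], we use strict convexity to force selected points toward the corners. Put $q_{kl}=\hat f_k\hat f_l-\hat M_{kl}$ for $k\ne l$. The analogue of (A.6) for $\hat f$, with $u=e_k$, gives

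$$
q_{kl}=\frac{\hat f_k\hat f_l}{2}\,\hat f\Big(\frac{e_k}{\hat f_k}-\frac{e_l}{\hat f_l}\Big)^2\ge\frac{\hat f_l}{2\hat f_k\hat\Gamma_{kk}}.\tag{A.13}
$$

By symmetry in $k$ and $l$, $q_{kl}\ge1/(4\kappa)$. If $\pi$ is the membership of an active node, (A.10) gives

$$
\sum_{k\ne l}\pi(k)\pi(l)q_{kl}=(\hat w'\pi)^2-\hat f(\pi)^2\le4\tau\,\hat w'\pi.\tag{A.14}
$$

Thus $1-\|\pi\|^2\le C\kappa\varepsilon$, and some $l$ has $\pi(l)\ge1-C\kappa\varepsilon>1/2$. We say that the node *sits at* $l$.

*A finer bound on the other coordinates.* Take $k\ne l$, and put $p=\pi(k)\hat f_k$ and $p^c=\hat w'\pi-p$.

Suppose $p\ge p^c$. Keep only the pair $\{k,l\}$ in (A.14) and use (A.13) with the indices exchanged. This gives $\pi(l)\le8\tau\hat f_l\hat\Gamma_{ll}\le C\kappa\varepsilon$, a contradiction.

So $p<p^c$. Keeping all pairs that contain $k$ gives $\pi(k)p^c/(\hat f_k\hat\Gamma_{kk})\le8\tau p^c$. Therefore every active node $i$ that does not sit at $k$ satisfies

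$$
x_i(k)\le C\varepsilon\,\Gamma_{kk}f_k.
$$

*No corner is missed.* By (A.9), $\sum\alpha_i\le2\cdot\mathbf 1'\hat\Gamma w\le CT$. If no node with $\alpha_i>0$ sat at $k$, we would have $(\hat\Gamma w)_k\le C\Xi\,\Gamma_{kk}f_k$, contradicting (A.12).

The default version keeps at most $K$ rows, so it keeps exactly one at each corner. Lemma A.1 with $\eta=C(\kappa+\sqrt K)\varepsilon$, together with (2.1), proves the first bound. The second follows because $\kappa+\sqrt K\le2T$ and $\mathcal L\le2$. ∎

Applying (A.10) to the selected nodes also gives, when $\Xi\le c$,

$$
\|w-\hat w\|_\infty\le C\varepsilon.\tag{A.15}
$$

## Appendix B Proof of the lower bounds

In B.1–B.3 take $g=\theta_{\min}^2m/20$. Then $10h^2n/m\le T\le20h^2n/m$, so $T\ge Kh^2$ and $\Xi\asymp\Xi_0$. Both theorems assume $\Xi_0\le ch$, so Section A.2 applies. Moreover, $\Xi_0\le h$ and $\theta_{\min}\le1/h$ give $m^3\ge h^5n^2$. Hence

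$$
m/h^2\ge\sqrt n.\tag{B.1}
$$

We may assume that $n$ exceeds an absolute constant.

### B.1 Noisy mixed nodes displace pure hubs

Put $a_l=w^*-Me_l/f_l$. By Cauchy–Schwarz its entries lie in $[0,2]$, and $a_l(l)=0$.

**Lemma B.1.** *For every $c_2>0$ there is $c_3>0$ with the following property. Suppose a test network satisfies $\sum_{j\text{ hub}}Z_j'Z_j\succeq gI$ and has at least $\sqrt n$ ordinary nodes with membership $(1-t)e_l+te_k$, where $k\neq l$ and $t\le1/2$. Suppose also that*

$$
f_l\ge c_2,\qquad\|MP^{-1}a_l\|\ge c_2\sqrt K/\omega,\qquad h^{-1/2}+\sqrt K\zeta+\sqrt K\zeta^2/\varepsilon\le c_3.
$$

*On the event used in A.2, and outside a further event of probability $O(n^{-8})$, the inequalities*

$$
D\le c_3,\qquad t\,(w_k-\hat M_{kl}/\hat f_l)\le c_3\varepsilon\tag{B.2}
$$

*imply that no hub with membership $e_l$ is active.*

*Proof.* For an ordinary node $i$, let $S_i$ be the part of the sum (A.4), with $a=a_l$, that runs over hubs $j$. By Bernstein's inequality the remaining part is $O(\varepsilon/\sqrt h)$ for all such $i$.

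The $S_i$ are independent, and their terms are bounded by $2\varepsilon^2/L$. For a hub $j$ we have $\Omega_{ij}(1-\Omega_{ij})\ge\theta_{\min}\theta_{\max}/4$. Thus

$$
v_i:=\mathrm{Var}\,S_i\ge hg\|\beta\|^2/4\ge c_2^2\varepsilon^2/(4L).
$$

Let $\lambda=\sqrt{L/(8v_i)}$. Each term multiplied by $\lambda$ is at most $2\varepsilon/c_2$, which is small. Taylor expansion then gives $\log\mathbb Ee^{-sS_i}\in[0.45,0.55]\,s^2v_i$ for $0\le s\le2\lambda$. The Paley–Zygmund inequality yields

$$
\mathbb P\Big(e^{-\lambda S_i}\ge\tfrac12\mathbb Ee^{-\lambda S_i}\Big)\ge\frac{(\mathbb Ee^{-\lambda S_i})^2}{4\,\mathbb Ee^{-2\lambda S_i}}\ge\tfrac14n^{-1/4}.
$$

On this event, $S_i\le-\lambda v_i/4\le-c_2\varepsilon/25$. Except with probability $\exp(-n^{1/4}/4)$, it occurs for some node $i$ with the stated membership.

Put $a=w-\hat Me_l/\hat f_l$, and let the implied constants below depend on $c_2$. Under (B.2), $\|a-a_l\|=O(c_3)$. Hence $a'\delta_i\le-c_2\varepsilon/25+O(c_3\varepsilon)$. Feasibility and Cauchy–Schwarz give

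$$
0\le w'x_i-\hat f(x_i)\le a'x_i=(1-t)(w_l-\hat f_l)+t\,a(k)+a'\delta_i.
$$

For small $c_3$ this forces $w_l-\hat f_l\ge c_2\varepsilon/50$. If $j$ is a hub with membership $e_l$, the first bound in (A.8) now gives

$$
w'x_j-\hat f(x_j)\ge w_l-\hat f_l-O(c_3\varepsilon)>0.\qquad∎
$$

### B.2 Proof of Theorem 4.1

Let $J=\{1,\dots,K-1\}$, $\bar e=(K-1)^{-1}\sum_{l\in J}e_l$ and $t=2C_1\varepsilon$, with $C_1$ from (A.8). Let $d_l=1$ for odd $l$ and $d_l=100$ for even $l$. For a large integer $R$, take the following nodes.

| Type | Number | Degree | Membership |
|---|---|---|---|
| 1, for each $l\in J$ | $\lceil m/h^2\rceil$ | hub | $e_l$ |
| 2, for each $l\in J$ | $d_lm$ | ordinary | $(1-t)e_l+te_K$ |
| 3 | $\lceil m/h^2\rceil$ | hub | $(e_1+e_K)/2$ |
| 4 | $Rm$ | ordinary | $(\bar e+e_K)/2$ |
| 5 | $1$ | ordinary | $e_K$ |
| 6 | the rest | hub | $\bar e$ |

The constants $c,C,c_2,c_3,c_4$ below do not depend on $R$. We choose $R$ after them, then $C_*$ large, and finally $c_*$ small. Write $o(1)$ for quantities that tend to zero uniformly as $c_*\to0$. Since $h\ge C_*/c_*$ and $T\ge Kh^2$,

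$$
1/h,\quad Kt,\quad K\varepsilon\Xi=K\Xi^2/T,\quad\sqrt K\zeta,\quad\sqrt K\zeta^2/\varepsilon\quad\text{are all }o(1).
$$

Type 6 contains at least half of the nodes.

*Step 1: geometry.* Types 2 and 4 give

$$
\frac{y'\Pi'\Pi y}{m}\ge0.4\|y_J\|^2-Kt^2y_K^2+\frac{(y_K+\bar e'y)^2}4\ge\frac{\|y\|^2}{20}.
$$

Testing with $e_1-e_2$ gives $\lambda_K(\Pi'\Pi)\le Cm$. The column sums of $\Pi$ are $O(n/K)$, so $\lambda_1(\Pi'\Pi)\le Cn/K$. Types 1 and 3 give $\sum_{j\text{ hub}}Z_j'Z_j\succeq(m\theta_{\min}^2/8)I\succeq gI$.

We can write $\Gamma=T_0\bar e\bar e'+\Gamma^0$, where $T/2\le T_0\le T$ and $\Gamma^0$ is nonnegative with row sums at most $CR$.

Call $u$ a *contrast* if it is supported on $J$ and sums to zero. Contrasts are orthogonal to types 4–6, so they satisfy $\|\Gamma u\|\le C\|u\|$. They also satisfy $P^{-1}u=u/\omega$. Using (A.6) with $u=e_k-e_l$, and its second part with types 4 and 6, we get for distinct $k,l\in J$

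$$
f_l\ge c,\qquad f\Big(\frac{e_k}{f_k}-\frac{e_l}{f_l}\Big)\ge c,\qquad f(\bar e)=o(1),\qquad f_K\le\tfrac12R^{-1/2}.\tag{B.3}
$$

Fix $l\in J$ and let $u$ be the orthogonal projection of $a_l$ onto the contrasts. We claim $\|u\|\ge c\sqrt K$.

By (B.3), $a_l(k)\ge c$ for $k\in J\setminus\{l\}$, while $a_l(l)=0$. So $\|u\|\ge c$, which settles bounded $K$. For $K\ge4$, testing with the difference of two odd coordinates gives $f_k\ge160^{-1/2}>0.07$ for odd $k\in J$. Type 2 gives $f_k\le2000^{-1/2}+o(1)<0.03$ for even $k\in J$. Since $\|Me_l/f_l\|\le1$, we get $\|u\|\ge c\sqrt K-1$, proving the claim.

Consequently,

$$
\|MP^{-1}a_l\|\ge\frac{u'P^{-1}a_l}{\|\Gamma u\|}\ge\frac{c\sqrt K}{\omega}.
$$

Lemma B.1 thus applies to every $l\in J$, with $k=K$ and absolute constants $c_2,c_3$.

*Step 2: the coordinates of $w$ in $J$.* For $l\in J$, the decomposition of $\Gamma$ gives $(\Gamma\hat w)_l\asymp T/K$ and $\Gamma_{ll}\le CT/K$. By (A.7), $(\hat\Gamma\hat w)_l\asymp T/K$ as well. For the last coordinate and any vector $y$,

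$$
|(\hat\Gamma y)_K|\le C\big(R+\Xi\sqrt{R/h}\big)\|y\|_\infty.\tag{B.4}
$$

In particular, $|(\hat\Gamma\hat w)_K|\le C\Xi$. Insert these estimates and $w\ge\hat w-\tau\mathbf 1$ into (A.11):

$$
c\,\frac TK\,\|(w-\hat w)_J\|_1+\frac{D^2}2\le C\Xi(1+D).
$$

Hence $D\le C\Xi$, and

$$
\|(w-\hat w)_J\|_1=o(1),\qquad\tau=o(1),\qquad tD=o(1).\tag{B.5}
$$

*Step 3: the hyperplane leaves corner $K$.* Let $c_4=c_3/(2+4C_1)$, and take $R\ge c_4^{-2}$. We show that $w_K>c_4$.

Suppose not. By (A.10), (B.3) and (B.5), we have $D\le2c_4$ and $w_K-\hat M_{Kl}/\hat f_l\le2c_4$. So (B.2) holds for every $l\in J$, and no node of type 1 is active. No node of type 6 is active either, since for such a node $w'x_i\ge c$ while $\hat f(x_i)=o(1)$.

Every active node therefore has $\pi_i(K)\ge t$, and so $x_i(K)\ge t/2$. Multiplying (A.9) by $w$ gives

$$
\sum_i\alpha_i\hat f(x_i)=w'\hat\Gamma w\ge cT(\bar e'w)^2\ge cT.
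$$

Hence $\sum\alpha_i\ge cT$, and (A.9) gives $(\hat\Gamma w)_K\ge c\,tT\ge c\,\Xi$. But $\|w\|_\infty\le C$, so this contradicts (B.4) once $C_*/R$ and $h/R$ are large.

*Step 4: no slab isolates that corner.* By (B.3) and (B.5), nodes of type 2 have height $1+o(1)$, and nodes of type 3 have height at most $2+Cw_K$. The node of type 5 has height at least $\sqrt R\,w_K/2$. For large $R$ this exceeds both bounds, because $w_K>c_4$.

So the default version does not select the node of type 5. Moreover, any slab that contains it contains all nodes of types 2 and 3.

Those nodes form $K$ groups: one for each $l\in J$, and one for type 3. Each group has at least $\sqrt n$ rows by (B.1). The distance between rows $i$ and $j$ of $\hat U_*$ is $\hat f\big(x_i/\hat f(x_i)-x_j/\hat f(x_j)\big)$. The groups therefore have diameter $o(1)$ and mutual distances at least $d=cR^{-1/2}$. Between groups of type 2 this follows from (B.3). For type 3 it follows from (A.6) with $u=e_K$.

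Take an optimal $K$-means solution on such a slab, and let $N$ be the size of the cluster containing the node of type 5. Some group is at distance at least $d/3$ from all the other $K-1$ centers. Move the center of this cluster to a row of that group.

The $N$ rows of the cluster then pay at most $4N$ in total. At least $\sqrt n-N$ other rows each save $d^2/10$. Optimality forces $N\ge cd^2\sqrt n$.

Thus the node of type 5 is selected with probability $O(n^{-1/2})$, whatever $\gamma$ is. Every other node has $\pi_i(K)\le1/2$, so Lemma A.1 gives $\mathcal L\ge1$. ∎

### B.3 Proof of Theorem 4.2

Here constants may depend on $K$. Let $t=c_5\Xi\le1/4$. Take the following nodes:

- $\lceil m/h^2\rceil$ pure hubs in every community;
- $m$ ordinary pure nodes in each community $k\ge2$;
- $m$ ordinary nodes with membership $(1-t)e_1+te_2$;
- hubs for all remaining nodes, divided as evenly as possible between $(e_1+e_3)/2$ and $(e_2+e_3)/2$.

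The ordinary nodes give $\lambda_K(\Pi'\Pi)\ge m/20$. The vector $u=e_1+e_2-e_3$ is orthogonal to the mixed hubs, so $\lambda_K(\Pi'\Pi)\le Cm$ and $\|\Gamma u\|\le C$. This is a test network, and its pure hubs give $\sum_{j\text{ hub}}Z_j'Z_j\succeq gI$.

By (A.6), $f_1,f_2,f_3\ge c$, while $f(e_1+e_3)$ and $f(e_2+e_3)$ are at most $CT^{-1/2}$. Since $T\ge h^2$ is large, $M_{13}<0$, and so $a_1(3)\ge c$. Also

$$
a_1(2)=\frac{f_1f_2-M_{12}}{f_1}\le\frac{f(e_1-e_2)^2}{2f_1}\le\frac CT.\tag{B.6}
$$

We have $\omega P^{-1}=I-\varrho\mathbf{11}'$ for some $\varrho>0$. Since $\mathbf 1'u=1$ and $a_1\ge0$,

$$
\omega\,u'P^{-1}a_1\le u'a_1\le-c.
$$

Thus $\|MP^{-1}a_1\|\ge c/\omega$, and Lemma B.1 applies with $l=1$ and $k=2$.

It remains to check (B.2). Section A.3 gives $D\le C\sqrt\Xi\le c_3$. The bound (B.6) also holds with hats, because $\hat f\asymp f$. Together with (A.15) this gives

$$
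t(w_2-\hat M_{12}/\hat f_1)\le Ct(\varepsilon+1/T)\le Cc_5\varepsilon\le c_3\varepsilon
$$

for small $c_5$. So no pure node of community 1 is active. Every selected node has $\pi_i(1)\le1-t$, and Lemma A.1 gives $\mathcal L\ge2t$. ∎

### B.4 Proof of Corollary 4.3

Fix $K\ge3$ and $h\ge C_*/c_*$. For large $n$, apply Theorem 4.1 with $m=\lfloor c_*n/K\rfloor$, $\omega=1/2$, and $\theta_{\min}$ chosen so that $\Xi_0=C_*$.

The hypotheses of [12] are $\theta_{\max}\|\theta\|_1\ge L$ and $\sigma_K(\Omega)\ge C\theta_{\max}\sqrt{nL}$. The first holds since $Tg\ge L$. The second holds once $Kh$ is large, since $\sigma_K(\Omega)\ge\sigma g\ge\theta_{\max}\sqrt{nL}/(2\zeta)$ and $\zeta=O(K^{-1}h^{-3/2})$.

On these networks $K^2h^{3/2}E_n\asymp1$. The assumed bound therefore forces $K^{p-2}h^{q-3/2}\ge c$. Let $K\to\infty$ with $h$ fixed, and then $h\to\infty$ with $K$ fixed. ∎

### B.5 Proof of Proposition 4.4

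In both parts we may assume that the claimed bound is small.

(a) We have $\|\delta_i\|\le C\zeta$, so $\mathbf 1'x_i>0$ for all $i$. The rows of $\hat U_*$ thus span an arc shorter than a semicircle, and the SVM hyperplane is the chord joining its ends. Invertible linear maps preserve extreme rays, so the ends maximize $x_i(k)/\mathbf 1'x_i$ for $k=1,2$. Comparison with a pure node gives $\pi_i(k)\ge1-C\zeta$. Apply Lemma A.1.

(b) Put $\eta=\sqrt K(\varepsilon+\zeta^2)$, so that $\|\delta_i\|_1\le C\eta$. For a candidate set of rows, expand $x_i=\sum_jy_jx_j$ over its members. All the numbers $x_j'\hat Px_j$ lie in $[1/4,2]$. By (A.5), the criterion is therefore within a constant factor of the largest value of $\|\min(0,y)\|_1/\|y\|_1$ over all nodes $i$.

A set with one pure node per community has criterion $O(\eta)$, so the minimizing set does too. Expand a pure node of community $k$ over the minimizing set. Summing coordinates gives $\|y\|_1=1+O(\eta)$. Coordinate $k$ then shows that some selected node has $\pi_j(k)\ge1-C\eta$. Lemma A.1 gives the bound.

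On the networks of Theorem 4.1, $\Xi=O(h)$ and $T\ge cKh^2$. Hence $\sqrt K\zeta^2=O(\varepsilon)$, $\sqrt K\varepsilon=O(K^{-1/2}h^{-1})$ and $\zeta=O(K^{-1}h^{-1/2})$, which proves the last claim. ∎
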